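# Near-Minimal Clifford Shadow Estimation without Exponential Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal Clifford measurement (MCM) of Zhang, Liu and Zhou uses $2^n+1$ circuits on $n$ qubits. Its worst-case variance is of order $2^n\operatorname{tr}(O_0^2)$, where $O_0$ is the traceless part of the observable. We show that adding $k$ circuits of the same $\mathrm{-S-CZ-H-}$ form lowers the factor $2^n$ to $O(\kappa\log\kappa)$, where $\kappa=2+n2^n/k$. The measurement is independent of the observable, and every observable has an exactly unbiased estimator obeying this bound for all states. For $n\le k\le 2^{n-1}$, every Clifford ensemble of the same size has factor $\Omega(\kappa)$, so the trade-off is tight up to $\log\kappa$. In particular, $(1+o(1))2^n$ Clifford circuits give a polynomial factor. A constant factor is reached with $O(n2^n)$ circuits, compared with $\Theta(4^n)$ in the best previous Clifford construction known to us.

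## I. Introduction

Characterizing a large quantum device requires predicting many properties from one data set. Shadow estimation does this with randomized measurements. In dimension $d=2^n$, a uniformly random Clifford circuit gives variance at most $3\operatorname{tr}(O_0^2)$ [1]. Since each distinct circuit has to be compiled and calibrated, it is natural to ask how few are needed.

Zhang, Liu and Zhou [2] showed that the $d+1$ Clifford circuits of a complete set of mutually unbiased bases (MUB) reproduce the Clifford measurement channel, and that no smaller set does; see also [3]. Their Theorem 1 bounds the variance by $(d+1)\operatorname{tr}(O_0^2)$, and this order is attained. Their other bounds assume small coherence, or small stabilizer norm together with sampling tailored to the observable.

Later work recovered a constant factor with much larger ensembles. Yang, Chen and Zhu [4] used $\Theta(d^2)$ bases. Yang and Zhu [5] used at most $2(d^2-1)$ Clifford circuits of logarithmic depth. These papers also prove that $\Omega(d^2)$ bases are necessary when the estimator is $\operatorname{tr}(O\hat\rho)$ for a fixed snapshot $\hat\rho$. One may instead optimize the post-processing for each observable [6,7], and that lower bound then does not apply.

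Two further results are related. Aubrun and Lancien [8] approximated the distinguishing power of the uniform POVM with $O(d^2)$ outcomes, using Haar-random vectors. Yang, Xiao and Zhu [9] showed that $O(d)$ bases sampled from a 3-design retain a constant fraction of the Fisher information along the manifold of pure states. Here we need stabilizer bases, all mixed states, and all $d^2-1$ directions.

In this work we determine, up to a logarithm, how fast the worst-case variance can fall as circuits are added to MCM. We first prove a lower bound for all Clifford ensembles and all unbiased estimators (Sec. III). We then add random circuits from a Delsarte–Goethals family to the MUB (Sec. IV) and prove the nearly matching upper bound, which is our main result (Sec. V). The table lists the resulting coefficients of $\operatorname{tr}(O_0^2)$.

| Clifford circuits | Worst-case variance factor | Source |
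|---|---|---|
| $d+1$ | $\Theta(d)$ | [2] |
| $2(d^2-1)$ | at most $3$ | [5] |
| $d+1+\lceil d/n\rceil$ | $O(n^2\log n)$, and $\Omega(n^2)$ is unavoidable | this work |
| $3d/2+1$ | $O(n\log n)$, and $\Omega(n)$ is unavoidable | this work |
| $(n+1)d+1$ | $O(1)$ | this work |

## II. Preliminaries for shadow estimation and Clifford measurements

A *Clifford ensemble* $\mathcal E$ is a finite list of $n$-qubit Clifford unitaries $U$ with probabilities $p_U>0$, fixed before the observables are known. In one shot we draw an entry $U$, apply it to $\rho$, and measure in the computational basis. The record $(U,b)$ has probability $p_U\operatorname{tr}(\rho\Phi_{U,b})$, where $|\Phi_{U,b}\rangle=U^\dagger|b\rangle$ and $\Phi_{U,b}$ is its projector.

A real function $f(U,b)$ is an *unbiased estimator* of a Hermitian $O$ if $\mathbb E_\rho f=\operatorname{tr}(\rho O)$ for all $\rho$. With $O_0=O-\operatorname{tr}(O)\mathbb I/d$, define the *variance factor*

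$$
\mathcal V(\mathcal E)=\sup_{O:\,O_0\ne0}\ \inf_{f\text{ unbiased}}\ \max_\rho\ \frac{\operatorname{Var}_\rho(f)}{\operatorname{tr}(O_0^2)} .
$$

Theorem 1 of [2] gives $\mathcal V(\mathcal E_{\rm MUB})\le d+1$. By median of means [1], $O(\mathcal V B\varepsilon^{-2}\log 2M)$ shots predict $M$ observables with $\operatorname{tr}(O_0^2)\le B$ to accuracy $\varepsilon$, all from the same data.

Let $L_U$ be the set of the $d-1$ non-identity Paulis $U^\dagger Z^mU$, $m\in\mathbb F_2^n\setminus\{0\}$, taken up to sign. For a non-identity Hermitian Pauli $P$, put $\chi_{U,P}(b)=\operatorname{tr}(P\Phi_{U,b})$. This vanishes if $P\notin L_U$. As $P$ runs over $L_U$, it runs over the nontrivial characters of $\mathbb F_2^n$, up to signs.

Throughout, $\mathbb E_b$ is the *uniform* average over $b$, and $L^r$ norms refer to this average. The letter $C$ denotes absolute constants that may change from line to line.

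## III. Near-minimal Clifford measurement

Every non-identity Pauli must lie in some $L_U$, so a finite variance factor requires at least $d+1$ circuits. We count circuits from this minimum.

**Task 1.** Given $k\ge0$, minimize $\mathcal V(\mathcal E)$ over Clifford ensembles with $|\mathcal E|\le d+1+k$.

We begin with a lower bound.

**Theorem 1.** *Let $0<\epsilon<1$, $n\ge64/\epsilon$ and $0\le k\le(1-\epsilon)d$. Every Clifford ensemble with at most $d+1+k$ circuits satisfies*

$$
\mathcal V(\mathcal E)\ \ge\ \frac{\epsilon^2}{1536}\cdot\frac{nd}{n+k}.
$$

The proof is in Appendix A. It finds a large affine space of Paulis seen by only one circuit, and builds states that differ only on that space. In particular, a constant variance factor requires at least $(2-o(1))d$ Clifford circuits.

## IV. The additional circuits and their synthesis

Identify $\mathbb F_2^n$ with $\mathbb F=GF(2^n)$ through a polynomial basis, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the field trace. For $a,c\in\mathbb F$, define a symmetric binary matrix $D_{a,c}$ by

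$$
h^{T}D_{a,c}\,h'=\operatorname{Tr}\big(ahh'+c(h^2h'+hh'^2)\big).
$$

These matrices form the first Delsarte–Goethals set [10]. For $D=D_{a,c}$, put

$$
U_{a,c}=\mathrm H^{\otimes n}\prod_{i<j}\mathrm{CZ}(i,j)^{D_{ij}}\prod_i\mathrm S(i)^{D_{ii}} .
$$

Its Z-Tableau is $[\mathbb I,D]$, meaning that $L_{U_{a,c}}=\{X^hZ^{Dh}:h\ne0\}$ up to phases. Placing the gate for entry $(i,j)$ in layer $i+j\bmod n$ gives depth at most $n+1$.

The matrices $D_{a,0}$ are the Hankel matrices of [2], up to relabelling. Thus $\mathcal E_{\rm MUB}=\{\mathbb I\}\cup\{U_{a,0}\}$. Let $\mathcal G=\{U_{a,c}:c\ne0\}$, and write $\mathbb E_U$ for the uniform average over $\mathcal G$.

**Definition 1.** Draw $U_1,\dots,U_k$ independently and uniformly from $\mathcal G$, once and for all. The *augmented MCM* $\mathcal E_k$ uses $\mathbb I$ with probability $1/3$, each $U_{a,0}$ with probability $1/(3d)$, and each $U_j$ with probability $1/(3k)$.

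The circuit $\mathbb I$ handles the diagonal of $O$. Let $\mathcal P$ be the set of the $d(d-1)$ off-diagonal Hermitian Paulis. For $x\in\mathbb R^{\mathcal P}$, let $\|x\|$ be the Euclidean norm, let $\Pi_Ux$ be the coordinate projection onto $L_U$, and put

$$
\hat x_U=\sum_{P\in L_U}x_P\,\chi_{U,P}.
$$

Orthogonality of characters gives

$$
\|\hat x_U\|_{L^2}=\|\Pi_Ux\|,\qquad \|\Pi_Ux\|_\infty\le\|\hat x_U\|_{L^1}. \tag{1}
$$

The subscripts $a$ and $j$ will abbreviate $U_{a,0}$ and $U_j$.

**Lemma 1.** *Let $n\ge2$.*

1. *The sets $L_a$ partition $\mathcal P$, and $|L_U\cap L_a|\le3$ for all $U\in\mathcal G$.*
2. *For uniform $U\in\mathcal G$ and distinct $P,Q\in\mathcal P$, we have $\Pr(P\in L_U)=1/d$ and $\Pr(P,Q\in L_U)\le3/d^2$.*
3. *For $\phi\in\mathbb C^d$ with $\|\phi\|\le1$, we have $\mathbb E_U\sum_b|\langle\Phi_{U,b}|\phi\rangle|^2\,\hat x_U(b)^2\le4\|x\|^2/d$.*

The proof is in Appendix B. Part 3 is the analogue of the known third-moment bound for all $\mathrm{-S-CZ-H-}$ circuits [11].

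## V. Performance analysis

**Theorem 2.** *Let $n,k\ge1$ and $\kappa=2+nd/k$. With probability at least $1-4/d^2$ over $U_1,\dots,U_k$, every observable $O$ has an unbiased estimator $f$ for $\mathcal E_k$ with*

$$
\operatorname{Var}_\rho(f)\le C\,\kappa\ln\kappa\;\operatorname{tr}(O_0^2)\qquad\text{for all states }\rho .
$$

For $n\le k\le d/2$, Theorems 1 and 2 place the optimum of Task 1 between $\Omega(\kappa)$ and $O(\kappa\log\kappa)$. The choices $k=\lceil d/n\rceil$, $d/2$ and $nd$ give the table in Sec. I.

The proof uses three ingredients, each proved in Appendix C.

*Fisher information.* For full-rank $\rho$, put $w_U(b)=d\operatorname{tr}(\rho\Phi_{U,b})$, so that $\mathbb E_bw_U=1$. Define the quadratic form

$$
F_\rho(x)=\sum_a\mathbb E_b\frac{\hat x_a^2}{w_a}+\frac dk\sum_j\mathbb E_b\frac{\hat x_j^2}{w_j}.
$$

The following is the standard link between Fisher information and optimal estimators [6,12], combined with the minimax formulation of [7].

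**Proposition 1.** *Let $V\ge1$. Suppose that $F_\rho(x)\ge\|x\|^2/V$ for all $x$ and all full-rank $\rho$. Then every $O$ has an unbiased estimator with variance at most $3V\operatorname{tr}(O_0^2)$ for all states.*

*Directions poorly resolved by the MUB.* Put

$$
N_r(x)^2=\sum_a\|\hat x_a\|_{L^r}^2,
$$

so that $N_2(x)=\|x\|$. A direction on which the MUB has little Fisher information has small $N_1$. The added circuits sample all such directions faithfully.

**Lemma 2.** *Let $1/d\le\delta\le1/e$ and $\eta=\kappa\delta\ln(1/\delta)$. With probability at least $1-3/d^2$, every $x$ with $\|x\|\le1$ and $N_1(x)^2\le\delta$ satisfies*

$$
\frac dk\sum_j\|\Pi_jx\|^2\le C(\|x\|^2+\eta), \tag{2}
$$

$$
\sum_{P:\,x_P^2>1/d}x_P^2\le C\Big(\frac dk\sum_j\|\Pi_jx\|_\infty^2+\eta\Big). \tag{3}
$$

*Uniformity over states.* Let $t=A\kappa$, where $A\ge32$ is an absolute constant fixed in Lemma 3. On $\mathbb C^d$, use the norm $\|\psi\|_*=\max_{a,c,b}|\langle\Phi_{U_{a,c},b}|\psi\rangle|$.

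The dual Sudakov inequality [13] states that the Euclidean unit ball has a net of radius $s$ in this norm with log-cardinality at most $C(\mathbb E\|\gamma\|_*)^2/s^2$, where $\gamma$ is a standard Gaussian vector. Here $\mathbb E\|\gamma\|_*\le C\sqrt n$, since the maximum has $d^3$ terms. We can therefore fix a net $\mathcal N$ inside the unit ball, independent of the $U_j$, with radius $\sqrt{t/d}$ and

$$
\ln|\mathcal N|\le Cnd/t\le Ck/A. \tag{4}
$$

For $\phi\in\mathcal N$, define the following, suppressing $\phi$ from the notation:

$$
H_U=\{b:\ d|\langle\Phi_{U,b}|\phi\rangle|^2>t\},
$$

$$
q_U(x)=\mathbb E_b[\hat x_U^2\,1_{b\notin H_U}],\qquad G_U(x)=\min\{d\,q_U(x),8\}.
$$

Each set $H_U$ of heavy outcomes has density at most $1/t$.

For a family $\xi=(\xi_a)_a$ of real functions of $b$, put $\|\xi\|^2=\sum_a\|\xi_a\|_{L^2}^2$. Define $J\xi\in\mathbb R^{\mathcal P}$ by $(J\xi)_P=\mathbb E_b[\xi_a\chi_{a,P}]$ for $P\in L_a$. Then $J$ is a contraction, and $\widehat{(J\xi)}_a=\xi_a-\mathbb E_b\xi_a$. Let

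$$
\mathcal Y_\phi=\{J\xi:\ \|\xi\|\le1,\ \operatorname{supp}\xi_a\subseteq H_a\text{ for all }a\}.
$$

**Lemma 3.** *If $A$ is a sufficiently large absolute constant and $t\le d$, then with probability at least $1-1/d^2$,*

$$
\frac1k\sum_jG_j(y)\ge\mathbb E_UG_U(y)-\frac14\qquad\text{for all }\phi\in\mathcal N,\ y\in\mathcal Y_\phi .
$$

**Proof of Theorem 2.** Let $V=A'\kappa\ln\kappa$, with $A'$ a large absolute constant. We verify the hypothesis of Proposition 1.

Since $w_a\le d$, we always have $F_\rho(x)\ge\|x\|^2/d$. We may thus assume $V<d$. Put $\delta=4/V$ and

$$
\zeta=t/V+\kappa\delta\ln(1/\delta).
$$

As $A'\to\infty$, $\zeta\to0$ uniformly in $\kappa\ge2$. For large $A'$ we also have $n\ge2$, $t\le d$ and $1/d\le\delta\le1/e$. Hence the conclusions of Lemmas 2 and 3 both hold with probability at least $1-4/d^2$. On this event, suppose for contradiction that $\|x\|=1$ and $F_\rho(x)<1/V$.

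*Step 1: $x$ has little weight on large coordinates.* Cauchy–Schwarz gives $\|\hat x_U\|_{L^1}^2\le\mathbb E_b[\hat x_U^2/w_U]$. Together with (1), this yields

$$
N_1(x)^2\le\frac1V,\qquad \frac dk\sum_j\|\Pi_jx\|_\infty^2\le\frac1V .
$$

Let $v$ be obtained from $x$ by setting to zero the coordinates with $x_P^2>1/d$. By (3), $\|x-v\|^2\le C\zeta$.

*Step 2: replace $\rho$ by a net point.* Let $g$ be a circular complex Gaussian vector with covariance $\rho$. Then $\mathbb E\|g\|^2=1$. The variable $d|\langle\Phi_{U,b}|g\rangle|^2$ is exponential with mean $w_U(b)$, so it is at most $8t$ with probability at most $8t/w_U(b)$.

Let $R(g)$ be obtained from $F_\rho(x)$ by replacing each $1/w_U(b)$ with the indicator of this event. Then $\mathbb ER\le8t/V$, so some $g$ satisfies $\|g\|^2+VR(g)/(8t)\le2$.

Choose $\phi\in\mathcal N$ with $\|\phi-g/\sqrt2\|_*\le\sqrt{t/d}$. If $b\notin H_U$, then $d|\langle\Phi_{U,b}|g\rangle|^2\le8t$. Therefore

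$$
\sum_aq_a(x)+\frac dk\sum_jq_j(x)\le R(g)\le16\zeta. \tag{5}
$$

*Step 3: a small empirical mean.* Put $y=J(\hat x_a1_{H_a})_a\in\mathcal Y_\phi$ and $z=x-y=J(\hat x_a1_{H_a^c})_a$. By (5), $\|z\|^2\le16\zeta\le1$. Also $N_1(z)^2\le4N_1(x)^2\le\delta$. Applying (2) to $z$ and using (5) gives

$$
\frac1k\sum_jG_j(y)\le\frac{2d}k\sum_j\big(q_j(x)+\|\Pi_jz\|^2\big)\le C\zeta. \tag{6}
$$

*Step 4: a large true mean.* We have $1_{H_U}(b)\le d|\langle\Phi_{U,b}|\phi\rangle|^2/t$ and $v_P^2\le1/d$. Lemma 1 therefore gives

$$
\mathbb E_U[d\,q_U(v)]\ge(1-4/t)\|v\|^2,
$$

$$
\mathbb E_U[(d\,q_U(v))^2]\le d^2\,\mathbb E_U\|\Pi_Uv\|^4\le d\sum_Pv_P^4+3\le4 .
$$

Since $\min\{s,8\}\ge s-s^2/32$, it follows that

$$
\mathbb E_UG_U(v)\ge\tfrac78\|v\|^2-\tfrac18\ge\tfrac34-C\zeta .
$$

Because $\sqrt{q_U}$ is a seminorm,

$$
\big|\sqrt{G_U(y)}-\sqrt{G_U(v)}\big|\le\sqrt d\,\|\Pi_U(y-v)\| .
$$

The root mean square of the right side over $U$ is $\|y-v\|\le\|z\|+\|x-v\|\le C\sqrt\zeta$. For small $\zeta$, we conclude that $\mathbb E_UG_U(y)\ge1/2$.

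Lemma 3 now gives $k^{-1}\sum_jG_j(y)\ge1/4$, which contradicts (6) for large $A'$. ∎

## VI. Conclusion and Outlook

A vanishing fraction of additional Clifford circuits makes the variance factor of MCM polynomial, and $O(n2^n)$ circuits make it constant. The circuit form and the depth bound of [2] are unchanged.

The cost lies in the post-processing. Our estimator solves a convex program of size $\operatorname{poly}(2^n,k)$, whereas those of [2,5] have closed forms. The added circuits are chosen at random, and we have not optimized the constants.

Two gaps remain. One is the factor $\log\kappa$ between Theorems 1 and 2. The other is the smallest Clifford ensemble with a constant variance factor, whose size we locate only between $(2-o(1))2^n$ and $O(n2^n)$.

## Appendix A: The lower bound

### 1. Affine subspaces avoiding a given set

The next lemma combines a standard blocking-set argument (compare [14]) with Szemerédi's cube lemma. Related obstructions for subsampled Walsh characters appear in [15,16].

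**Lemma 4.** *Let $0<\gamma<1$ and $n\ge8/\gamma$. If $\Omega\subset\mathbb F_2^n$ has $s\le(1-\gamma)d$ points, then some affine subspace disjoint from $\Omega$ has at least $\gamma nd/[16(n+s)]$ points.*

*Proof.* First suppose $s\le\sqrt d$. Let $r\ge0$ be the least integer with $s/2^r\le n/2$. Then $2^r\le\max\{1,4s/n\}\le\sqrt d$. By averaging, some affine subspace of codimension $r$ contains at most $n/2\le n-r$ points of $\Omega$. These points lie in an affine hyperplane of that subspace. The complementary hyperplane avoids $\Omega$ and has $d/2^{r+1}\ge nd/[8(n+s)]$ points.

Now suppose $s>\sqrt d$. Let $T=2^r$ be the largest power of two not exceeding $\gamma nd/(8s)$, a number that is at least $1$. Choose $v,h_1,\dots,h_r\in\mathbb F_2^n$ independently and uniformly. By $r$ applications of Cauchy–Schwarz, the set $v+\operatorname{span}(h_1,\dots,h_r)$ avoids $\Omega$ with probability at least

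$$
(1-s/d)^T\ge e^{-Ts/(\gamma d)}\ge e^{-n/8}.
$$

The $h_i$ are dependent with probability less than $T/d\le n2^{-n/2}/8<e^{-n/8}$. Some independent choice therefore avoids $\Omega$, and $T\ge\gamma nd/(16s)$. ∎

### 2. Proof of Theorem 1

If a non-identity Pauli $P$ lies in no $L_U$, the states $(\mathbb I\pm P)/d$ are indistinguishable and $\mathcal V=\infty$. Otherwise, let $m_P\ge1$ count the entries $U$ with $P\in L_U$. Then $|\mathcal E|=d+1+k'$ with $0\le k'\le k$, and $\sum_P(m_P-1)=k'(d-1)$.

Let $s_U$ count the $P\in L_U$ with $m_P\ge2$. Since $m_P\le2(m_P-1)$ for these $P$, the uniform average of $s_U$ over the list is at most

$$
\frac{2k'(d-1)}{d+1+k'}\le\frac{2kd}{d+k}\le\min\{2k,(1-\epsilon/2)d\}.
$$

By Markov's inequality, at least a fraction $\epsilon/4$ of the entries have $s_U\le\min\{3k,(1-\epsilon/4)d\}$. One of these entries has $p_U\le4/(\epsilon d)$. Fix it, and put $P_m=U^\dagger Z^mU$.

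Let $\Omega$ consist of $0$ and the labels $m$ for which another entry also measures $P_m$. Then $|\Omega|\le\min\{3k+1,(1-\epsilon/8)d\}$. Lemma 4 with $\gamma=\epsilon/8$ gives an affine subspace $v+W$ disjoint from $\Omega$, of size

$$
T\ge\frac{\epsilon\, nd}{384(n+k)} .
$$

Define

$$
\Pi=\frac1T\sum_{m\in W}P_m,\qquad O=P_v\Pi,\qquad \rho_0=\frac Td\Pi,\qquad\rho_1=\frac Td(\Pi+O).
$$

Here $\Pi$ is a projector of rank $d/T$, $O$ is traceless, and $O^2=\Pi$. Thus $\rho_0$ and $\rho_1$ are states, and $\operatorname{tr}(\rho_iO)=i$.

The two states give the same outcome distribution for every entry other than $U$. For $U$, each outcome probability changes by at most its value under $\rho_0$, since $-\Pi\preceq O\preceq\Pi$. Every unbiased $f$ has $\mathbb E_{\rho_0}f=0$, and so

$$
1=\mathbb E_{\rho_1}f-\mathbb E_{\rho_0}f\le\mathbb E_{\rho_0}\big[|f|\,1_{\{U\text{ is drawn}\}}\big]\le\sqrt{p_U\operatorname{Var}_{\rho_0}(f)} .
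$$

Dividing the variance by $\operatorname{tr}(O^2)=d/T$ gives $\mathcal V\ge T/(dp_U)\ge\epsilon T/4$. ∎

## Appendix B: Proof of Lemma 1

Since $\operatorname{Tr}(u)=\operatorname{Tr}(u^2)$, we have

$$
h^TD_{a,c}h'=\operatorname{Tr}\big(h'^2(a^2h^2+c^2h^4+ch)\big).
$$

Hence

$$
D_{a,c}h=0\iff a^2h^2+c^2h^4+ch=0. \tag{7}
$$

The matrix $D_{a,c}$ is additive in $(a,c)$. For fixed $c$ and $h\ne0$, (7) shows that $a\mapsto D_{a,c}h$ is injective, hence bijective. Each fixed $c$ thus gives a partition of $\mathcal P$, and $\Pr(P\in L_U)=1/d$. For $(a,c)\ne(0,0)$, (7) has at most three nonzero roots $h$. Applying this to a difference of labels proves part 1.

Next let $h\ne h'$ be nonzero. If both solve (7), then

$$
a^2=c^2h^2+c/h=c^2h'^2+c/h' .
$$

This forces $c=0$ or $c=1/[hh'(h+h')]$, and each value determines one $a$. So the map $(a,c)\mapsto(D_{a,c}h,D_{a,c}h')$ has kernel of size two.

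By symmetry of $D_{a,c}$, the image lies in the hyperplane $\{(s,s'):h'\cdot s=h\cdot s'\}$. It has $d^2/2$ elements and therefore equals this hyperplane. The equation of the hyperplane says that $X^hZ^s$ and $X^{h'}Z^{s'}$ commute.

Consequently, when all $d^2$ labels are equally likely, distinct $P,Q$ both lie in $L_U$ with probability $2/d^2$ if they commute and have different $X$-parts. Otherwise the probability is zero.

Let $K=\sum_Px_PP$, and let $K_h$ be the sum of its terms with $X$-part $h$. We have $\sum_b\hat x_U(b)^2\Phi_{U,b}=\big(\sum_{P\in L_U}x_PP\big)^2$. Anticommuting pairs cancel in a sum over ordered pairs, so the average of this operator over all labels is

$$
\frac{\|x\|^2}d\,\mathbb I+\frac2{d^2}\Big(K^2-\sum_hK_h^2\Big)\preceq\frac{3\|x\|^2}d\,\mathbb I .
$$

The inequality uses $K_h^2\succeq0$ and $K^2\preceq\operatorname{tr}(K^2)\mathbb I=d\|x\|^2\mathbb I$.

Restricting to $c\ne0$ multiplies nonnegative averages by at most $d/(d-1)\le4/3$. This proves parts 2 and 3. ∎

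## Appendix C: Performance analysis of the augmented MCM

### 1. Proof of Proposition 1

Put $O_f=\sum_{U,b}p_Uf(U,b)\Phi_{U,b}$, so that $\mathbb E_\rho f=\operatorname{tr}(\rho O_f)$. Let $\mathcal A$ be the affine space of $f$ with $O_f\in O_0+\mathbb R\mathbb I$. Write $O_0=O_D+\sum_{P\in\mathcal P}o_PP$ with $O_D$ diagonal. Then $\operatorname{tr}(O_0^2)=\operatorname{tr}(O_D^2)+d\|o\|^2$.

Fix a full-rank $\rho$ and view $F_\rho$ as a positive definite matrix. Set $x=3dF_\rho^{-1}o$ and

$$
f(\mathbb I,b)=3\langle b|O_D|b\rangle,\qquad f(U,b)=\hat x_U(b)/w_U(b)\quad(U\ne\mathbb I).
$$

The coefficient of $P\in\mathcal P$ in $O_f$ is $(F_\rho x)_P/(3d)=o_P$. Only the circuit $\mathbb I$ contributes to the non-identity diagonal Paulis, and it contributes $O_D$. Thus $f\in\mathcal A$, and

$$
\mathbb E_\rho f^2\le3\operatorname{tr}(O_D^2)+3d\,o^TF_\rho^{-1}o\le3V\operatorname{tr}(O_0^2).
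$$

For singular $\rho$, put $\rho_s=(1-s)\rho+s\mathbb I/d$ and use $(1-s)\mathbb E_\rho f^2\le\mathbb E_{\rho_s}f^2$. Letting $s\to0$ shows that $\inf_{f\in\mathcal A}\mathbb E_\rho f^2\le3V\operatorname{tr}(O_0^2)$ for every state.

The function $\mathbb E_\rho f^2$ is continuous, convex in $f$ and linear in $\rho$. The states form a compact convex set. Sion's minimax theorem therefore gives

$$
\inf_{f\in\mathcal A}\max_\rho\mathbb E_\rho f^2
=\inf_{f\in\mathcal A}\Big\|\sum_{U,b}p_Uf(U,b)^2\Phi_{U,b}\Big\|_\infty\le3V\operatorname{tr}(O_0^2).
$$

The objective is coercive, so this convex program has a minimizer. Adding a constant makes the minimizer unbiased for $O$ without changing its variance. ∎

### 2. Short descriptions of level sets

We encode the level sets of $x$ by the record of a greedy procedure, and claim no novelty for this method. Level-set arguments for Fourier sampling are due to Bourgain and to Haviv and Regev [17]. Related uses of uniform convexity and online learning appear in [15,18]. Burstein, Iosevich and Krause [19] developed descent and hierarchical compression arguments for bounded orthonormal systems.

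Put $u_l=2^{-l}$ for $l=1,\dots,2n$.

**Lemma 5.** *Let $1<r\le2$. There are families $\mathcal S_M$ of subsets of $\mathcal P$, with $\mathcal S_0=\{\emptyset\}$ and $|\mathcal S_M|\le d^{5M}$, such that every $x$ admits integers $M_l\ge0$ and sets $S_l\in\mathcal S_{M_l}$ with*

$$
\{P:|x_P|\ge3u_l\}\subseteq S_l\subseteq\{P:|x_P|\ge u_l\},\qquad
\sum_lu_l^2M_l\le\frac{8N_r(x)^2}{3(r-1)} .
$$

*Proof.* The 2-uniform convexity of $L^r$ [20], summed over $a$, states that

$$
N_r\Big(\frac{y+y'}2\Big)^2+\frac{r-1}4N_r(y-y')^2\le\frac{N_r(y)^2+N_r(y')^2}2 .
$$

So $N_r$ has a unique minimizer $y$ on any nonempty closed convex set. By this inequality and (1), every $y'$ in that set satisfies

$$
N_r(y')^2-N_r(y)^2\ge\frac{r-1}2\|y'-y\|_\infty^2. \tag{8}
$$

Start with $\mathcal K=\mathbb R^{\mathcal P}$ and $y=0$, and run stages $l=1,\dots,2n$. In stage $l$, while some $P$ and sign $\sigma$ satisfy $\sigma(x_P-y_P)>u_l$, do the following:

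1. Record $(P,\sigma,l)$.
2. Intersect $\mathcal K$ with the half-space $\{y':\sigma(y'_P-y_P)\ge u_l\}$.
3. Replace $y$ by the minimizer of $N_r$ on $\mathcal K$.

The vector $x$ stays in $\mathcal K$, so $N_r(y)\le N_r(x)$ throughout. By (8), the numbers $m_l$ of steps in the stages satisfy $\sum_lu_l^2m_l\le2N_r(x)^2/(r-1)$. With $M_l=m_1+\dots+m_l$, we have $\sum_lu_l^2M_l\le\frac43\sum_lu_l^2m_l$, which is the required bound.

At the end of stage $l$, $\|x-y\|_\infty\le u_l$. Hence $S_l=\{P:|y_P|\ge2u_l\}$ satisfies both inclusions.

The set $S_l$ is determined by $l$ and the record so far, without reference to $x$. Let $\mathcal S_M$ contain all sets arising from records of length $M$. There are at most $4nd^2\le d^4$ possible triples and $2n\le d$ levels, so $|\mathcal S_M|\le d^{5M}$ for $M\ge1$. The empty record gives the empty set. ∎

### 3. Proof of Lemma 2

Put $\theta=1/\ln(1/\delta)$ and $r=2/(2-\theta)$, so that $r-1\ge\theta/2$. Hölder's inequality, first in $b$ and then in $a$, gives $N_r(x)^2\le N_1(x)^{2(1-\theta)}\|x\|^{2\theta}\le e\delta$. Hence

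$$
\frac{nd}k\cdot\frac{N_r(x)^2}{r-1}\le2e\eta. \tag{9}
$$

A sum $Y$ of independent $[0,1]$-valued variables with $\mathbb EY=\mu$ satisfies $\mathbb Ee^{Y}\le e^{2\mu}$ and $\mathbb Ee^{-Y}\le e^{-\mu/2}$. Each of the events $Y>2\mu+\lambda$ and $Y<\mu/2-\lambda$ thus has probability at most $e^{-\lambda}$. We apply this to $S\in\mathcal S_M$ with $\lambda=5nM$, in two ways.

If $S$ lies in a single $L_a$, then $|S\cap L_j|\le3$, and the upper bound reads

$$
\sum_j|S\cap L_j|\le\frac{2k|S|}d+15nM. \tag{10}
$$

If $|S|\le36d$, then Lemma 1 and the second-moment method give

$$
\Pr(S\cap L_U\ne\emptyset)\ge\frac{|S|/d}{1+3|S|/d}\ge\frac{|S|}{109d},
$$

and the lower bound yields

$$
\#\{j:S\cap L_j\ne\emptyset\}\ge\frac{k|S|}{218d}-5nM. \tag{11}
$$

Both statements are trivial for $M=0$. Since $e^{-5nM}\le d^{-7M}$, they hold for all eligible $S$ and $M$, except with probability $2\sum_{M\ge1}d^{-2M}\le3/d^2$. Assume that they hold.

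*Proof of (2).* Apply Lemma 5 to $\Pi_ax$, obtaining sets $S_l\subseteq L_a$. A coordinate with $|x_P|\ge3d^{-2}$ has a level $l$ with $3u_l\le|x_P|<6u_l$. Thus, for $P\in L_a$,

$$
x_P^2\le36\sum_lu_l^21_{P\in S_l}+9d^{-4}.
$$

The other inclusion in Lemma 5 gives $\sum_lu_l^2|S_l|\le\frac43\|\Pi_ax\|^2$. Sum the displayed inequality over $j$ and $P\in L_a\cap L_j$, use (10), and then sum over $a$. Since $\sum_aN_r(\Pi_ax)^2=N_r(x)^2$, we obtain

$$
\frac dk\sum_j\|\Pi_jx\|^2\le96\|x\|^2+C\,\frac{nd}k\cdot\frac{N_r(x)^2}{r-1}+\frac9{d^2}.
$$

Now (9) and $\eta\ge1/d$ give (2).

*Proof of (3).* Apply Lemma 5 to $x$ itself. Let $\Lambda$ be the set of levels with $u_l^2\ge1/(36d)$. For $l\in\Lambda$ we have $|S_l|\le u_l^{-2}\le36d$. Every $P$ with $x_P^2>1/d$ has a level $l\in\Lambda$ with $3u_l\le|x_P|<6u_l$. By (11),

$$
\sum_{x_P^2>1/d}x_P^2\le36\sum_{l\in\Lambda}u_l^2|S_l|
\le C\frac dk\sum_lu_l^2\Big(\#\{j:S_l\cap L_j\ne\emptyset\}+nM_l\Big).
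$$

If $S_l$ meets $L_j$, then $u_l\le\|\Pi_jx\|_\infty$. For fixed $j$, the sum of $u_l^2$ over such levels is therefore at most $\frac43\|\Pi_jx\|_\infty^2$. The terms containing $M_l$ contribute at most $C\eta$, by Lemma 5 and (9). ∎

### 4. Proof of Lemma 3

Fix $\phi\in\mathcal N$. The families $\xi$ with $\operatorname{supp}\xi_a\subseteq H_a$ form a real Hilbert space of dimension at most $d^2$, which we may assume is nonzero. On it, define $Q_U\succeq0$ by $\langle\xi,Q_U\xi\rangle=q_U(J\xi)$.

Since $H_a$ has density at most $1/t$, Cauchy–Schwarz gives $(J\xi)_P^2\le\|\xi_a\|_{L^2}^2/t$ for $P\in L_a$. Also $q_U(J\xi)\le\|\Pi_UJ\xi\|^2$. Parts 1 and 2 of Lemma 1 now yield, for $U\in\mathcal G$,

$$
\|Q_U\|\le\frac3t,\qquad\|\mathbb E_UQ_U\|\le\frac1d,\qquad\|\mathbb E_UQ_U^2\|\le\frac3{td}.
$$

Let

$$
\Gamma_\phi=\sup_{y\in\mathcal Y_\phi}\Big[\mathbb E_UG_U(y)-\frac1k\sum_jG_j(y)\Big],
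$$

and let $\sigma_j$ be independent uniform signs. Apply symmetrization, and then the contraction principle to the 1-Lipschitz map $s\mapsto\min\{s,8\}$ [13]. This gives

$$
\mathbb E\Gamma_\phi\le\frac2k\,\mathbb E\sup_y\sum_j\sigma_jG_j(y)
\le\frac{2d}k\,\mathbb E\sup_y\sum_j\sigma_jq_j(y)
\le\frac{2d}k\,\mathbb E\Big\|\sum_j\sigma_jQ_j\Big\| .
$$

The matrix Bernstein inequality [21, Theorem 6.1.1] states that independent centered symmetric $m\times m$ matrices $Y_j$ with $\|Y_j\|\le R$ satisfy

$$
\mathbb E\Big\|\sum_jY_j\Big\|\le\sqrt{2\Big\|\sum_j\mathbb EY_j^2\Big\|\ln(2m)}+\frac R3\ln(2m).
$$

Here $\ln(2d^2)\le2n$ and $nd/(kt)\le1/A$. For large $A$, it follows that

$$
\mathbb E\Gamma_\phi\le2\sqrt{\frac{12nd}{kt}}+\frac{4nd}{kt}\le\frac7{\sqrt A}+\frac4A\le\frac18 .
$$

Changing one $U_j$ changes $\Gamma_\phi$ by at most $8/k$. McDiarmid's bounded-difference inequality then gives $\Pr(\Gamma_\phi>1/4)\le e^{-k/2048}$.

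By (4), a union bound over $\mathcal N$ has total failure probability at most $e^{Ck/A-k/2048}\le e^{-k/4096}$ for large $A$. Finally, $t\le d$ implies $k\ge An$. The failure probability is therefore at most $d^{-2}$ once $A$ is large enough. ∎
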